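\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PERM}{P_{\rm PERM}}
\newcommand{\DST}{P_{\rm DST}}
\newcommand{\ST}{P_{\rm ST}}
\DeclareMathOperator{\mnnc}{mnnc}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\title{Exact Lower Bounds for Scalar Tropical Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Scalar tropical circuits compute with $\max$, $+$, and multiplication by positive constants. Hertrich and Stargalla proved that they need roughly $2^{0.918n}$ additions for the assignment problem and $(9/7)^n$ additions for maximum weight directed spanning trees. We determine both numbers exactly: they are $n(2^{n-1}-1)$ and $(n-1)(2^{n-2}-1)$. The second value also improves the $(4/3)^n/n$ bound of Jerrum and Snir for circuits without scalars. For $n\geq33$, we show that a smallest input-convex rank-2 maxout network for the assignment problem has exactly $(n-2)2^{n-1}+1$ neurons. We also settle two further questions of Hertrich and Stargalla: undirected spanning trees require $2^{n-o(n)}$ additions, and there are 0-1 polytopes for which one scalar gate reduces the circuit size from exponential to polynomial.
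\end{abstract}

\section{Introduction}

A \emph{tropical circuit} combines its inputs by a fixed sequence of $\max$ and $+$ operations. These circuits are the standard model of \emph{pure dynamic programming}~\cite{Juk23}. For a few problems their complexity is known very precisely. Most notably, Jerrum and Snir~\cite{JS82} proved that the $n\times n$ assignment problem takes exactly $n(2^{n-1}-1)$ plus gates.

Motivated by neural networks, Hertrich and Stargalla~\cite{HS26} added free gates that multiply by a positive constant. The resulting \emph{scalar tropical circuits} (STCs) compute the support functions $f_P(x)=\max_{z\in P}x^\top z$ of polytopes in the nonnegative orthant. An STC can average overlapping partial solutions. The classical lower bounds do not cover this, because they rely on each solution being assembled from disjoint pieces.

Hertrich and Stargalla nevertheless obtained exponential lower bounds for two polytopes: the Birkhoff polytope $\PERM$, whose vertices are the perfect matchings of $K_{n,n}$, and the polytope $\DST$ of directed spanning trees on $n$ nodes with a fixed root. Up to polynomial factors, their bounds on the number of plus gates are $2^{0.918n}$ and $(9/7)^n$. Both problems have circuits of size $\mathcal O(n2^n)$. This leaves the following question.
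\begin{center}
\emph{How many gates do these problems require, and can scalar gates save any of them?}
\end{center}

\subsection{Our Contributions}

We state the results for circuits first and then turn to their consequences for dynamic programs and neural networks.

\paragraph{Exact Bounds for STCs.}
For the Birkhoff polytope, we count both types of gates. Each of the two bounds holds no matter how many gates of the other type are used.

\begin{restatable}{theorem}{thmperm}\label{thm:perm}
An STC for $f_{\PERM}$ has at least $n(2^{n-1}-1)$ plus gates and, if $n\geq33$, at least $(n-2)2^{n-1}+1$ $\max$ gates. One tropical circuit attains both numbers. In particular, the minimum size of an STC for $f_{\PERM}$ is $(n-1)(2^n-1)$ for all $n\geq33$.
\end{restatable}

The first number closes the gap between \cite{HS26} and \cite{JS82}. We are not aware of an earlier exact count of $\max$ gates, even without scalars.

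For directed spanning trees, the problem posed in \cite{HS26} is to raise the base $9/7$ to the base $4/3$ that Jerrum and Snir obtained for tropical circuits. The correct base is $2$ in both models.

\begin{restatable}{theorem}{thmdst}\label{thm:dst}
For every $n\geq2$, the minimum number of plus gates in an STC for $f_{\DST}$ is exactly $(n-1)(2^{n-2}-1)$. The minimum is attained without scalar gates.
\end{restatable}

Next, let $\ST$ be the spanning tree polytope of the undirected graph $K_n$. Jukna and Seiwert~\cite{JS19} proved a lower bound of $2^{\Omega(\sqrt n)}$ for tropical circuits, and \cite{HS26} leaves open whether STCs of polynomial size exist. Here we determine the base of the exponential, but not the exact value.

\begin{restatable}{theorem}{thmst}\label{thm:st}
An STC for $f_{\ST}$ has at least $2^{n-o(n)}$ plus gates, and size $\mathcal O(n2^n)$ suffices.
\end{restatable}

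Finally, Hertrich and Stargalla ask whether scalar gates reduce the size for any 0-1 polytope. They can do so exponentially. Hence the theorems above are not instances of a transfer principle for all 0-1 polytopes, or even for all matroid base polytopes.

\begin{restatable}{theorem}{thmsep}\label{thm:sep}
For every $n\geq2$ there is an explicit matroid base polytope $Q_n\subseteq[0,1]^{n\times n}$ such that $f_{Q_n}$ has an STC of size $\mathcal O(n^7)$ with a single scalar gate, whereas every tropical circuit for $f_{Q_n}$ has $\Omega(2^n/n^7)$ plus gates.
\end{restatable}

\paragraph{Proof Techniques.}
The decomposition in \cite{HS26} charges each vertex of the polytope to one gate. To obtain exact values, we return to the weighting method of Jerrum and Snir~\cite{JS82}, which charges a vertex to all gates on its \emph{trace}, the subcircuit that produces it. A gate that serves few vertices receives a large weight, and one shows that every trace is heavy.

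We add three ingredients. The first is that a gate on the trace of $z$ must contribute optimally to \emph{every} objective maximized at $z$. Applied to cut objectives, this lets us decode a directed Hamiltonian path from its induced orders on the parts defined by a gate. The second is a lower bound on the weight of traces in which subcircuits overlap and share gates. The third is a charging scheme for $\max$ gates. For undirected trees, we combine the first ingredient with a counting argument on many scales.

\paragraph{Implications for Dynamic Programs.}
For assignments and directed spanning trees, the usual dynamic programs over subsets perform the least possible number of additions, even when positive scalings are free. Our lower bounds also hold for monotone arithmetic circuits, where plus gates correspond to multiplications and $\max$ gates to additions. Indeed, tropicalizing such a circuit gives the support function of the Newton polytope of its polynomial.

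\paragraph{Implications for Neural Networks.}
Let $\mnnc(P)$ be the least number of neurons in a rank-2 maxout \emph{input-convex neural network} (ICNN) for $f_P$~\cite{AXK17,HL24}. The passage from STCs to ICNNs in \cite{HS26} loses a square root, and so yields about $2^{0.459n}$ for $\PERM$ and $(9/7)^{n/2}$ for $\DST$. Our proofs avoid this loss.

\begin{corollary}\label{cor:nn}
We have
\begin{enumerate}
\item[(a)] $\mnnc(\PERM)=(n-2)2^{n-1}+1$ for all $n\geq33$,
\item[(b)] $\mnnc(\DST)\in\Theta(n2^n)$,
\item[(c)] $\mnnc(\ST)=2^{(1+o(1))n}$.
\end{enumerate}
\end{corollary}

Each part is proved together with the corresponding theorem. For comparison, unrestricted networks solve both spanning tree problems with $\mathcal O(n^3)$ neurons~\cite{FGK16,HS26}. They also solve the assignment problem in polynomial size, by recent work of Kolman, Kore\v{c}ek, and Tiwary~\cite{KKT26} and concurrent work of Barez and of Black et al.\ discussed there.

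\subsection{Further Related Work}

Chattopadhyay, Datta, Ghosal, and Mukhopadhyay~\cite{CDGM22} proved exponential monotone lower bounds for directed spanning trees on expanders. Kluk and Nederlof~\cite{KN25} studied graphs of bounded pathwidth and, like us, used Hamiltonian paths as the hard spanning trees.

Raz and Spieker~\cite{RS95} showed that a rectangle of pairs of matchings that always form a Hamiltonian cycle has superexponentially small density; see \cite{Zha26} for recent progress on the associated communication problem. Their result inspired Lemmas~\ref{lem:separated} and~\ref{lem:many}. We give a direct proof because the gates of an STC need not define such rectangles.

The matroids in Theorem~\ref{thm:sep} use the constant weight codes of Graham and Sloane~\cite{GS80}. Jukna and Seiwert~\cite{JS20} used codes of this kind to obtain matroids that are hard for tropical circuits.

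\subsection{Outlook}

Three gaps remain. The assumption $n\geq33$ enters in one subcase of Lemma~\ref{lem:charge}, and we expect that it can be removed. Our bounds on $\mnnc(\DST)$ differ by a factor of $8$. Finally, we do not know whether undirected spanning trees require $\Omega(n2^n)$ gates.

\section{Preliminaries}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. For a set $D$ of coordinates, $\one_D$ is its characteristic vector and $z(D)=\one_D^\top z$. The set of nonzero coordinates of $z$ is $\supp(z)$. Permutations are written as sequences $\pi=(\pi_1,\dots,\pi_m)$, and $\binom{m}{a,b,c}=m!/(a!\,b!\,c!)$, with the same convention for more parts.

\paragraph{Circuits.}
A \emph{wide circuit} is a directed acyclic graph with one output gate and three types of gates. An \emph{input gate} holds a variable or the constant $0$. A \emph{$\max$ gate} takes the maximum of its two predecessors. A \emph{sum gate} with predecessors $u_1,\dots,u_q$, where $q\geq1$, computes $\sum_j\lambda_jf_{u_j}$ for constants $\lambda_j>0$. Here $f_v\colon\R^d\to\R$ denotes the function at gate $v$. As in \cite{HS26}, the output must be correct on all of $\R^d$.

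An STC is a wide circuit in which each sum gate is a \emph{scalar gate} ($q=1$) or a \emph{plus gate} ($q=2$ and $\lambda_1=\lambda_2=1$). Its size counts $\max$ and plus gates, and $\size_+$ counts only plus gates. A tropical circuit is an STC without scalar gates.

\paragraph{Maxout Networks.}
A neuron of a rank-2 maxout ICNN takes the maximum of two affine functions of the inputs and of earlier neurons, where earlier neurons have nonnegative coefficients. The last neuron is the output. The next lemma follows from \cite[Proposition~2.3]{HBDS23} and \cite[Proposition~3.2]{HL24}. We include the argument because the exact count matters.

\begin{lemma}\label{lem:icnn}
Let $P\subseteq\R^d_{\geq0}$ be a polytope and $s=\mnnc(P)$. Then $f_P$ has a wide circuit with at most $s$ $\max$ gates and $2s$ sum gates. It also has an STC with at most $s$ $\max$ gates.
\end{lemma}
\begin{proof}
Replacing the function $f$ of each neuron by $\lim_{t\to\infty}f(tx)/t$ removes the biases and preserves the output. Each neuron $v$ now computes the support function of a polytope $P_v$. Translate each $P_v$ other than the output so that its coordinatewise minimum is $0$, and compensate in the weights of the inputs. Each argument of a neuron $v$ is then the support function of a polytope $\{\ell\}+\sum_uw_uP_u\subseteq P_v\subseteq\R^d_{\geq0}$, where $w_u\geq0$ and $\ell$ is the vector of input weights. The coordinatewise minimum of this polytope is $\ell$, so $\ell\geq0$. Hence each argument is a sum gate or the constant $0$. To get an STC, expand the sum gates into scalar and plus gates.
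\end{proof}

\section{A General Lower Bound Criterion}

This section isolates a property shared by $\PERM$ and $\DST$ and shows that it forces many plus gates.

\paragraph{Traces.}
We use traces as in \cite{JS82,HS26}. Choose one incoming arc at every $\max$ gate and keep all arcs into sum gates. The part of the circuit that still reaches the output is a \emph{trace}. Within a trace, each gate $v$ computes a linear function $x\mapsto x^\top z^v$ with $z^v\geq0$. By induction, $x^\top z^v\leq f_v(x)$ for all $x$.

\begin{lemma}\label{lem:trace}
Suppose a wide circuit computes $f_P$, and let $z$ be a vertex of $P$. There is a trace whose output has the vector $z$ and in which every gate $v$ satisfies $\supp(z^v)\subseteq\supp(z)$ and
\begin{equation}\label{eq:tight}
f_v(x)=x^\top z^v\qquad\text{for all $x$ with } f_P(x)=x^\top z .
\end{equation}
\end{lemma}
\begin{proof}
Take an objective $x_0$ whose only maximizer over $P$ is $z$. At each $\max$ gate, choose a predecessor of largest value at $x_0$. The linear function at the output is bounded by $f_P$ and equals it at $x_0$. Its vector therefore lies in $P$ and maximizes $x_0$, so it is $z$. Supports can only grow along arcs of the trace.

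Now let $f_P(x)=x^\top z$. The slack $f_v(x)-x^\top z^v$ is nonnegative everywhere and zero at the output. The slack of a $\max$ gate is at least that of its chosen predecessor. The slack of a sum gate is a positive combination of the slacks of its predecessors. So all slacks in the trace vanish.
\end{proof}

The left side of \eqref{eq:tight} does not depend on $z$. This is what allows us to compare different traces through the same gate.

\paragraph{Sequential Polytopes.}
Call a polytope $P\subseteq\R^d_{\geq0}$ \emph{$m$-sequential} if it comes with a partition of the coordinates into \emph{rows} $R_1,\dots,R_m$, a set $D_S$ of coordinates for each $S\subsetneq[m]$, and a 0-1 vertex $z_\pi$ for each permutation $\pi$ of $[m]$, such that
\begin{enumerate}
\item[(S1)] $z(R_i)=1$ and $z(D_S)\geq1$ for all $z\in P$, all $i$, and all $S$;
\item[(S2)] $\supp(z_\pi)\cap D_S=\supp(z_\pi)\cap R_{\pi_k}$ whenever $S=\{\pi_1,\dots,\pi_{k-1}\}$.
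\end{enumerate}
Fix such a polytope and an STC for $f_P$. For each $\pi$, fix a trace $T_\pi$ of $z_\pi$ as in Lemma~\ref{lem:trace}, with vectors $z_\pi^v$. The \emph{row set} of a gate is
\[
I_v=\{i\in[m]: f_v(\one_{R_i})>0\}.
\]
Its cardinality is the measure used in \cite{HS26}. If $v\in T_\pi$, then (S1) and \eqref{eq:tight} show that $I_v$ is the set of rows in which $z_\pi^v$ is nonzero. Along a trace, $\max$ and scalar gates therefore preserve row sets, and plus gates take unions. The output has row set $[m]$.

\begin{lemma}[Decoding Lemma]\label{lem:decode}
Let $u_1,\dots,u_q$ be gates, let $d_j=|I_{u_j}\setminus\bigcup_{i<j}I_{u_i}|$, and let $c=m-\sum_jd_j$. The fraction of permutations $\pi$ for which $T_\pi$ contains all these gates is at most $\binom{m}{d_1,\dots,d_q,c}^{-1}$.
\end{lemma}
\begin{proof}
The sets $I_{u_j}\setminus\bigcup_{i<j}I_{u_i}$ and the set of remaining rows partition $[m]$. It suffices to recover such a permutation $\pi$ from the orders it induces on the parts. Suppose we know $\pi_1,\dots,\pi_{k-1}$, and let $S$ be the set of these entries. By (S1) and (S2), $z_\pi$ maximizes $-\one_{D_S}$. Hence
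\[
-f_{u_j}(-\one_{D_S})=z_\pi^{u_j}(D_S)=z_\pi^{u_j}(R_{\pi_k}).
\]
The left side is known, and it is positive exactly if $\pi_k\in I_{u_j}$. This identifies the part containing $\pi_k$, and $\pi_k$ is the first unused element of that part.
\end{proof}

\paragraph{Weights.}
Write $B_j=\binom mj$. For $1\leq r\leq m$, define
\[
W(r)=\sum_{j=2}^rjB_j,\qquad U(r)=\sum_{j=2}^r(j-1)B_j,\qquad Z(r)=U(r)+B_r .
\]
Then $W(m)=m(2^{m-1}-1)$ and $U(m)=(m-2)2^{m-1}+1$. The first inequality below is the one behind the permanent bound of \cite{JS82}. The second will be used for $\max$ gates.

\begin{lemma}\label{lem:numbers}
Let $a,b\geq1$ and $c\geq0$ be integers with sum $m$, and let $M=\binom{m}{a,b,c}$. Then
\[
M+W(a)+W(b)\geq W(a+b)\qquad\text{and}\qquad M+U(a)+U(b)\geq Z(a+b).
\]
\end{lemma}
\begin{proof}
By symmetry, assume $a\geq b$. For $b=1$ we have $M=(a+1)B_{a+1}$, and both statements are equalities. For $b\geq2$, we show that passing from $(a,b)$ to $(a+1,b-1)$ increases neither left side.

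Put $\psi(k)=(k+1)!\,c!/(k+c)!$ and $\varphi=1-\psi$. The new multinomial coefficient is $Mb/(a+1)$. Also, $B_{a+1}=M\psi(b-1)/(a+1)$ and $B_b=M\psi(a)/(a+1)$. So the two left sides decrease by
\[
\frac{M}{a+1}\bigl((a+1)\varphi(b-1)-b\,\varphi(a)\bigr)
\quad\text{and}\quad
\frac{M}{a+1}\bigl(a\,\varphi(b-1)-(b-1)\varphi(a)\bigr).
\]
It remains to check that $\varphi(k)/(k+1)$ and $\varphi(k)/k$ are nonincreasing on integers $k\geq1$. For $c=0$ this is clear from $\varphi(k)=-k$. Let $c\geq1$. The identity $(k+2)\psi(k)=(k+c+1)\psi(k+1)$ and $\psi(0)=1$ show that $\psi$ is nonincreasing and $\varphi\geq0$. They also give
\[
(k+2)\varphi(k)-(k+1)\varphi(k+1)=1-c\,\psi(k+1)\geq1-\frac{6c}{(c+1)(c+2)}\geq0 .
\]
Thus $\varphi(k)/(k+1)$ is nonnegative and nonincreasing, and so is its product with $(k+1)/k$.
\end{proof}

Let $v$ be a plus gate on some trace, with predecessors $u,u'$ named so that $|I_u|\geq|I_{u'}|$. We call $v$ \emph{proper} if $I_v\neq I_u$, and we then give it the weight
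\[
\omega(v)=\binom{m}{|I_u|,\ |I_v\setminus I_u|,\ m-|I_v|}.
\]
All other gates have weight $0$.

\begin{lemma}\label{lem:heavy}
The gates of each trace $T_\pi$ have total weight at least $W(m)$.
\end{lemma}
\begin{proof}
The subcircuits at $u$ and $u'$ may share gates, so we prove a stronger statement. For $v\in T_\pi$, call a nonempty set $K\subseteq I_v$ \emph{admissible} if $K=I_v$ or $|K|\leq m-|I_v|$. Let $\Omega(v,K)$ be the total weight of the gates that reach $v$ within $T_\pi$, including $v$, and whose row sets meet $K$. We show by induction along the trace that
\[
\Omega(v,K)\geq W(|K|)\qquad\text{for all admissible }K.
\]
The lemma is the case of the output gate with $K=[m]$.

At an input gate, $|K|=1$ and $W(1)=0$. A $\max$ or scalar gate inherits the claim from its predecessor in the trace. Let $v$ be a plus gate with $u,u'$ as above, and put $K_1=K\cap I_u$ and $K_2=K\setminus I_u\subseteq I_{u'}$. If nonempty, these sets are admissible for $u$ and $u'$, respectively. This is immediate when $|K|\leq m-|I_v|$. When $K=I_v$, we have $K_1=I_u$ and
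\[
|K_2|=|I_{u'}\setminus I_u|\leq|I_u\setminus I_{u'}|\leq m-|I_{u'}|.
\]
If $K_1$ or $K_2$ is empty, the claim follows by induction. Otherwise $v$ is proper. Gates counted in $\Omega(u,K_1)$ have their row sets inside $I_u$, so none of them is counted in $\Omega(u',K_2)$. With $k_i=|K_i|$, this gives
\[
\Omega(v,K)\geq\omega(v)+W(k_1)+W(k_2).
\]
By Lemma~\ref{lem:numbers}, it suffices to show $\omega(v)\geq\binom{m}{k_1,k_2,m-k_1-k_2}$. If $K=I_v$, this is an equality. Otherwise $\omega(v)=\binom{m}{a,b,c}$ with $a\geq k_1$, $b\geq k_2$, and $c\geq k_1+k_2$. In that case
\[
a!\,b!\,c!\leq k_1!\,b!\,(c+a-k_1)!\leq k_1!\,k_2!\,(m-k_1-k_2)!.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:general}
If $P$ is $m$-sequential, then every STC $\Phi$ for $f_P$ satisfies $\size_+(\Phi)\geq W(m)$. Moreover, $\mnnc(P)\geq W(m)/4$.
\end{proposition}
\begin{proof}
Choose $\pi$ uniformly at random. Lemma~\ref{lem:decode}, applied to the predecessors of a proper gate $v$, gives $\omega(v)\Pr[v\in T_\pi]\leq1$. By Lemma~\ref{lem:heavy},
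\[
W(m)\leq\sum_v\omega(v)\Pr[v\in T_\pi]\leq\size_+(\Phi).
\]

For the second claim, take the wide circuit of Lemma~\ref{lem:icnn}. Order the predecessors $u_1,\dots,u_q$ of each sum gate so that $u_1$ has a largest row set. Replace the gate by scalar gates and a chain of plus gates that adds the terms in this order. A trace that meets the chain contains all of $u_1,\dots,u_q$. In the notation of Lemma~\ref{lem:decode}, this has probability at most $1/M$, where $M=\binom{m}{d_1,\dots,d_q,c}$.

The gate that adds the $j$-th term is proper only if $d_j>0$, and its weight is then
\[
\binom{m}{d_1+\dots+d_{j-1},\ d_j,\ d_{j+1}+\dots+d_q+c}\leq\frac{M}{i!},
\]
where $i\geq1$ is the number of positive terms among $d_1,\dots,d_{j-1}$. Different proper gates of the chain have different values of $i$. So each chain contributes at most $\sum_{i\geq1}1/i!<2$ to the expected weight of $T_\pi$. There are at most $2\mnnc(P)$ chains, and hence $W(m)\leq4\mnnc(P)$.
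\end{proof}

\section{Exact Bounds for the Birkhoff Polytope}

In this section $m=n$. Let $R_i$ be the $i$-th row of an $n\times n$ matrix, let $D_S$ be column $|S|+1$, and let $z_\pi$ match row $\pi_k$ with column $k$ for each $k$. With these choices, $\PERM$ is $n$-sequential. Proposition~\ref{prop:general} thus handles the plus gates, and our task is to count $\max$ gates.

Fix an STC for $f_{\PERM}$ and identify $\pi$ with its perfect matching. Define the column set $J_v$ of a gate in the same way as its row set. If $v\in T_\pi$, then $\pi$ matches $I_v$ onto $J_v$, since $\supp(z_\pi^v)\subseteq\supp(z_\pi)$.

\paragraph{Clusters.}
Discard all gates and arcs that lie on no trace $T_\pi$. Form an auxiliary graph from the remaining arcs into $\max$ and scalar gates, together with one arc into each non-proper plus gate, coming from a predecessor with the same row set. We call its weakly connected components \emph{clusters}. All gates of a cluster $C$ have the same row set $I_C$ and the same column set $J_C$. We ignore clusters with $I_C=\emptyset$.

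The \emph{sources} of $C$ are its input gates and proper gates. Let $q_C$ be their number. If $C$ has $N$ gates, of which $s_C$ have in-degree two in the auxiliary graph, then it has $N-q_C+s_C$ arcs. Connectivity requires at least $N-1$ arcs. Therefore
\begin{equation}\label{eq:cluster}
\text{$C$ contains at least $q_C-1$ $\max$ gates.}
\end{equation}

We define families of perfect matchings by induction on $|I_C|$. For an input gate $t$ holding $x_{ij}$, let $\F_t$ consist of the matchings that contain $(i,j)$. The predecessors of a proper gate $t$ lie in clusters $C_1,C_2$ with nonempty and strictly smaller row sets, and we put $\F_t=\F_{C_1}\cap\F_{C_2}$. Finally, $\F_C$ is the union of $\F_t$ over the sources $t$ of $C$. Two facts follow by induction.
\begin{enumerate}
\item[(F1)] Each member of $\F_C$ matches $I_C$ onto $J_C$, and membership in $\F_C$ depends only on the edges in the rows $I_C$.
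\item[(F2)] If $T_\pi$ contains a source $t$, then $\pi\in\F_t$. If $T_\pi$ meets $C$, then $\pi\in\F_C$.
\end{enumerate}
For (F2), note that a trace meeting $C$ can be followed backwards within $C$ to a source. By (F2), all families are nonempty, so we may set $y_t=n!/|\F_t|$ and $y_C=n!/|\F_C|$. The cluster of the output has $y_C=1$.

\paragraph{Charges.}
For each $C$ and each $\pi\in\F_C$, select a source $t$ of $C$ with $\pi\in\F_t$. The \emph{charge} of $\pi$ at $C$ is $y_t-y_C\geq0$. For $\pi\notin\F_C$, the charge is $0$. Averaged over all $n!$ matchings, the charge at $C$ is at most
\begin{equation}\label{eq:average}
\sum_t\frac{|\F_t|}{n!}\,y_t-\frac{|\F_C|}{n!}\,y_C=q_C-1 .
\end{equation}

Now fix $\pi$. If $\pi\in\F_C$ and the selected source is proper, call the clusters of its two predecessors the \emph{children} of $C$. Their families also contain $\pi$. Let $\Sigma(C)$ be the total charge of $\pi$ at $C$ and its descendants, each counted once.

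\begin{lemma}\label{lem:charge}
If $n\geq33$ and $\pi\in\F_C$, then $\Sigma(C)+y_C\geq Z(|I_C|)$.
\end{lemma}
\begin{proof}
We use induction on $|I_C|$. If $|I_C|=1$, all sources hold the same variable. The charge is then $0$, and $y_C=n=Z(1)$.

Otherwise the selected source $t$ is proper. Let $C_1,C_2$ be the children, with row sets $I_1,I_2$ and values $y_1,y_2$, where $|I_1|\geq|I_2|$. Put
\[
a=|I_1|,\quad b=|I_2\setminus I_1|,\quad p=|I_1\cap I_2|,\quad c=n-a-b,\quad M=\binom{n}{a,b,c}.
\]
Then $b\geq1$ and $a\geq b+p$. Write $\Lambda=\Sigma(C)+y_C$. Since charges are nonnegative,
\begin{equation}\label{eq:children}
\Lambda\geq y_t+\Sigma(C_1),\qquad\text{and}\qquad \Lambda\geq y_t+\Sigma(C_1)+\Sigma(C_2)\ \text{ if }p\leq1 .
\end{equation}
The second bound holds because, for $p\leq1$, a cluster counted on both sides has one row and thus charge $0$. We also have
\begin{equation}\label{eq:density}
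y_t\geq\binom apM\qquad\text{and}\qquad y_t\geq\binom{b+c}{c}y_1 .
\end{equation}
Indeed, $I_1$ and $I_2$ divide the rows into four cells of sizes $p,a-p,b,c$. By (F1), a member of $\F_t$ matches each cell onto a prescribed set of columns. This gives the first bound. For the second, all $(b+c)!$ ways of rematching a member of $\F_{C_1}$ outside $I_1$ stay in $\F_{C_1}$, and at most $b!\,c!$ of them lie in $\F_t$.

We will also use
\begin{equation}\label{eq:facts}
U(r)\leq\binom r2B_r\quad(1\leq r\leq n/2),\qquad Z(r)+U(n-r)\geq Z(n)\quad(1\leq r<n).
\end{equation}
The first inequality holds as $B_j\leq B_r$ for $j\leq r$. The second is Lemma~\ref{lem:numbers} with third part $0$.

\textbf{Case 1: $p=0$.}
Let $1/\xi_i$ be the fraction of the matchings between $I_i$ and $J_{C_i}$ that extend to members of $\F_{C_i}$. Then $y_1=\xi_1B_a$, $y_2=\xi_2B_b$, and $y_t=\xi_1\xi_2M$. Since $\xi_1\xi_2-1\geq(\xi_1-1)+(\xi_2-1)$ and $M\geq B_a,B_b$, we get $y_t-y_1-y_2\geq M-B_a-B_b$. By \eqref{eq:children}, induction, and Lemma~\ref{lem:numbers},
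\[
\Lambda\geq y_t-y_1-y_2+Z(a)+Z(b)\geq M+U(a)+U(b)\geq Z(a+b).
\]

\textbf{Case 2: $p\geq1$ and $c\geq1$.}
Here $\binom ap\geq a\geq b+1$, so \eqref{eq:density} gives $y_t-y_1\geq y_t/2\geq(b+1)M/2$. From $M=\binom{a+c}{c}B_b\geq bB_b$ and \eqref{eq:facts}, we get $U(b)\leq(b-1)M/2$. Hence
\[
\Lambda\geq y_t-y_1+Z(a)\geq M+U(b)+U(a)\geq Z(a+b).
\]

In the remaining cases $c=0$, and we must show $\Lambda\geq Z(n)$.

\textbf{Case 3: $c=0$ and $b=1$.}
Since $y_t\geq y_1$ and $U(1)=0$, we have $\Lambda\geq Z(n-1)\geq Z(n)$ by \eqref{eq:facts}.

\textbf{Case 4: $c=0$ and $p=1$.}
All members of $\F_t$ contain the edge $e$ between the common row and the common column of the children. Define $\xi_i$ as in Case~1, but among the matchings that contain $e$. Let $H=n!/((a-1)!\,b!)=(b+1)B_{b+1}$. Then $y_t=\xi_1\xi_2H$ and $y_i\leq\xi_iH$, so $y_t-y_1-y_2\geq-H$. It follows that
\[
\Lambda\geq Z(a)+Z(b+1)-H=Z(a)+U(b)\geq Z(n).
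\]

\textbf{Case 5: $c=0$ and $p,b\geq2$.}
Now $a\geq b+2$, and \eqref{eq:density} gives $y_t\geq\binom a2B_b$. We descend one more step. Let $t'$ be the selected source of $C_1$, and let $C'$ be a child of $C_1$ with the most rows. Put $a'=|I_{C'}|$, $b'=a-a'$, and $h=b+b'=n-a'$, so that $1\leq b'\leq a'$. Let $Y=\max\{y_t,y_{t'}\}$. As $y_1\leq\min\{y_t,y_{t'}\}$, we have
\[
\Lambda\geq y_t+(y_{t'}-y_1)+\Sigma(C')\geq Y+\Sigma(C').
\]
Applying \eqref{eq:density} to $t'$ gives $Y\geq\binom{n}{a',b',b}=\binom hbB_h$ and $y_{C'}\leq Y/\binom hb$. By induction and \eqref{eq:facts}, it suffices to prove either $Y\geq Z(n)$ or
\begin{equation}\label{eq:goal}
\Bigl(1-\tbinom hb^{-1}\Bigr)Y\geq U(h).
\end{equation}

Suppose $b'=1$. Then $U(h)=U(b)+\frac{ab}{b+1}B_b$, and \eqref{eq:goal} follows from
\[
\frac{b}{b+1}\Bigl(\binom a2-a\Bigr)B_b\geq\frac{b(b+2)(b-1)}{2(b+1)}B_b\geq\binom b2B_b\geq U(b).
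\]

Suppose $b'\geq2$ and $h\leq n/2$. The left side of \eqref{eq:goal} is at least $(\binom h2-1)B_h$. We have $h\geq4$, and $B_2+2B_3\leq2B_4$ holds for $n\geq8$. Thus $U(h)\leq2B_4+(\binom h2-3)B_h\leq(\binom h2-1)B_h$.

Finally, suppose $b'\geq2$ and $h>n/2$. Then $a',b',b$ are all at least $2$ and smaller than $n/2$. The triple is therefore majorized by $(\lceil n/2\rceil-1,\lfloor n/2\rfloor-1,2)$. Moving a unit from a smaller part to a larger one does not increase a multinomial coefficient. Together with the standard estimate $\binom{k}{\lfloor k/2\rfloor}\geq2^k/\sqrt{2(k+1)}$, this yields
\[
Y\geq\binom n2\binom{n-2}{\lfloor n/2\rfloor-1}\geq n2^{n-1}\sqrt{\frac{n-1}{32}}\geq n2^{n-1}\geq Z(n).\qedhere
\]
\end{proof}

We can now complete the count for the Birkhoff polytope.

\thmperm*
\begin{proof}[Proof of Theorem~\ref{thm:perm} and Corollary~\ref{cor:nn}(a)]
\textbf{Lower bounds.}
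Proposition~\ref{prop:general} gives $W(n)$ plus gates. For $n\geq33$, Lemma~\ref{lem:charge} at the output cluster shows that every matching has total charge at least $Z(n)-1=U(n)$. By \eqref{eq:cluster} and \eqref{eq:average}, the average total charge is at most the number of $\max$ gates. So there are at least $U(n)$ of them, and Lemma~\ref{lem:icnn} gives $\mnnc(\PERM)\geq U(n)$.

\textbf{Upper bounds.}
We use the Laplace expansion, as in \cite{JS82}. Let $A(I)$ be the largest weight of a matching of the rows $I$ onto the first $|I|$ columns. Then $A(\{i\})=x_{i1}$ and
\[
A(I)=\max_{i\in I}\bigl(A(I\setminus\{i\})+x_{i,|I|}\bigr)\qquad\text{for }|I|\geq2 .
\]
Each such set $I$ costs $|I|$ plus gates and $|I|-1$ $\max$ gates, or alternatively $|I|-1$ neurons. The totals are $W(n)$ and $U(n)$, and $W(n)+U(n)=(n-1)(2^n-1)$.
\end{proof}

\section{Exact Bounds for the Directed Spanning Tree Polytope}

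Let $m=n-1$. The coordinates of $\DST$ are the arcs $(i,j)$ with $i\in[m]$ and $j\in[n]\setminus\{i\}$. Its vertices are the arc sets in which each node of $[m]$ has one outgoing arc and a path to the root $n$. We only need the trees that are paths.

\begin{lemma}\label{lem:dstseq}
The polytope $\DST$ is $m$-sequential.
\end{lemma}
\begin{proof}
Let $R_i$ be the set of arcs leaving $i$. Let $D_S$ be the set of arcs from $[m]\setminus S$ to $S\cup\{n\}$. Every tree has one arc in $R_i$, and it has an arc in $D_S$ because all nodes reach the root. This gives (S1). Let $z_\pi$ be the path $\pi_m\to\dots\to\pi_1\to n$. For $S=\{\pi_1,\dots,\pi_{k-1}\}$, its only arc in $D_S$ is the one leaving $\pi_k$. This gives (S2).
\end{proof}

\thmdst*
\begin{proof}[Proof of Theorem~\ref{thm:dst} and Corollary~\ref{cor:nn}(b)]
\textbf{Lower bounds.}
By Lemma~\ref{lem:dstseq} and Proposition~\ref{prop:general}, an STC needs $W(m)=(n-1)(2^{n-2}-1)$ plus gates, and $\mnnc(\DST)\geq W(m)/4$.

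\textbf{Upper bounds.}
We count the gates in the dynamic program of \cite[Section~5]{HS26}. Let $A(I)$ be the largest weight of a tree on $I\cup\{n\}$ directed towards $n$. Then $A(\{i\})=x_{in}$. Every larger tree arises by attaching a leaf to a smaller one, so
\[
A(I)=\max_{i\in I}\Bigl(A(I\setminus\{i\})+\max_{j\in(I\setminus\{i\})\cup\{n\}}x_{ij}\Bigr)\qquad\text{for }|I|\geq2 .
\]
This uses exactly $W(m)$ plus gates. Each of the $W(m)$ inner maxima is obtained from a smaller one by one $\max$ gate, and the outer maxima take $U(m)\leq W(m)$ gates. Using one neuron per $\max$ gate gives $\mnnc(\DST)\leq2W(m)$ for $n\geq3$.
\end{proof}

\section{Lower Bounds for the Undirected Spanning Tree Polytope}

The polytope $\ST$ has no rows, so Lemma~\ref{lem:decode} is unavailable. Instead, a gate will color the edges of a Hamiltonian path, and the color of an edge extending a subpath will depend only on the nodes of the subpath and the new node. We first show that few paths admit a balanced coloring of this kind.

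\paragraph{Colored Paths.}
Let $m=n-1$. Fix a function $\chi$ that assigns one of three colors to each pair $(S,k)$ with $S\subseteq[n]$ and $k\in[n]\setminus S$. A permutation $\pi$ of $[n]$ \emph{fits} a word $\gamma=\gamma_1\cdots\gamma_m$ of colors if, for all $i<j$,
\[
\chi(\{\pi_{i+1},\dots,\pi_j\},\pi_i)=\gamma_i\qquad\text{and}\qquad\chi(\{\pi_i,\dots,\pi_{j-1}\},\pi_j)=\gamma_{j-1}.
\]
We view $\gamma_i$ as the color of the edge between positions $i$ and $i+1$. The word is \emph{balanced} if no color occurs more than $m/2$ times. A \emph{switch} is a position $i$ with $\gamma_{i-1}\neq\gamma_i$. Words with few and with many switches need different arguments.

\begin{lemma}\label{lem:few}
If $\gamma$ is balanced and has at most $k$ switches, then a uniformly random permutation fits $\gamma$ with probability at most $n\,4^{2k-\lfloor m/2\rfloor}$.
\end{lemma}
\begin{proof}
Repeatedly delete two letters that are adjacent in the remaining word and have different colors, one of which is a most frequent color. This preserves the property that, at length $\ell$, no color occurs more than $\lceil\ell/2\rceil$ times. Indeed, if the third color occurred $\lceil\ell/2\rceil$ times, then it and the most frequent color would fill the whole word. So we can make $\lfloor m/2\rfloor$ steps. When the letters with indices $e<f$ are deleted, all letters between them are already gone.

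Call a step \emph{bad} if letter $e-1$ or letter $f+1$ was deleted earlier, and \emph{good} otherwise. At most $k$ steps have $f=e+1$, since each of them uses a switch. Only these steps can increase the number of maximal intervals of deleted letters, and each does so by at most one. Every other bad step decreases that number. Hence at most $2k$ steps are bad.

Reveal $\pi$ along these steps. At step $(e,f)$, first reveal any hidden entries among $\pi_{e+1},\dots,\pi_f$, and then $\pi_e$ and $\pi_{f+1}$. In a good step, the last two are still hidden. With $S=\{\pi_{e+1},\dots,\pi_f\}$, fitting requires $\chi(S,\pi_e)=\gamma_e$ and $\chi(S,\pi_{f+1})=\gamma_f$. So the two entries must fall into two known disjoint sets. If $r$ values are unused, this has conditional probability at most $\frac{r^2/4}{r(r-1)}=\frac14\cdot\frac r{r-1}$. Different good steps have different values of $r$, and $\prod_{r=2}^n\frac r{r-1}=n$.
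\end{proof}

Call a family $\mathcal H\subseteq[K]^K$ \emph{separated} if $\sigma_i\neq\sigma'_j$ whenever $i<j$ and $\sigma,\sigma'\in\mathcal H$ agree at all positions strictly between $i$ and $j$.

\begin{lemma}\label{lem:separated}
For every $\eta>0$ there is a positive integer $K$ such that every separated family $\mathcal H\subseteq[K]^K$ has at most $\eta^KK!$ members.
\end{lemma}
\begin{proof}
Let $h$ be a large integer, $D=h^2$, and $K=h^D$. For $0\leq\ell\leq D$, divide the positions into consecutive \emph{$\ell$-blocks} of length $h^\ell$. Fix $\sigma\in\mathcal H$. For $i\leq j$, let
\[
L(i,j)=\{\sigma'_i:\ \sigma'\in\mathcal H\text{ agrees with $\sigma$ at positions }i+1,\dots,j\}.
\]
This set contains $\sigma_i$ and shrinks as $j$ grows. Since $\mathcal H$ is separated, $\sigma_j\notin L(i,j-1)$ for $i<j$. Let $L_\ell(i)=L(i,j)$, where $j$ is the last position in the $\ell$-block of $i$.

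For a given $\ell<D$, put two positions in the same \emph{class} if they lie in the same $(\ell+1)$-block and are congruent modulo $h^\ell$. There are $K/h$ classes of size $h$. Write $i\prec j$ if $i<j$ and both lie in one class. In that case $L_{\ell+1}(i)\subseteq L(i,j-1)\subseteq L_\ell(i)$. Define
\[
X_j=L_\ell(j)\setminus\bigcup_{i\prec j}L_\ell(i),\qquad
Y_j=\bigcup_{i\prec j}\bigl(L_\ell(i)\setminus L(i,j-1)\bigr).
\]
Then $\sigma_j\in X_j\cup Y_j$ for all $j$. The sets $X_j$ of one class are disjoint, so $\sum_j|X_j|\leq K^2/h$. Furthermore,
\[
\sum_j|Y_j|\leq h\sum_i|L_\ell(i)\setminus L_{\ell+1}(i)|.
\]
Summed over all $\ell<D$, the right side is at most $hK^2$. So we can choose $\ell$ with $\sum_j|Y_j|\leq K^2/h$.

One of the systems $(X_j)$ and $(Y_j)$ contains $\sigma_j$ for at least $K/2$ positions $j$. At most $K/4$ sets of that system have more than $4K/h$ elements. Hence there is a set $Q$ of at least $K/4$ positions at which $\sigma_j$ lies in its set and that set has at most $4K/h$ elements.

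To encode $\sigma$, record $\ell$, the system, and $Q$, and then list the entries in a suitable order. The set $Y_j$ depends only on entries to the left of $j$, so for $(Y_j)$ we go from left to right. The set $X_j$ depends only on entries whose offset within their $\ell$-block exceeds that of $j$, so for $(X_j)$ we go by decreasing offset. In both cases, each position of $Q$ has at most $4K/h$ possible values when it is reached. Using $K^K\leq\mathrm e^KK!$ and $2D\leq2^K$, we obtain
\[
|\mathcal H|\leq2D\cdot2^K\cdot K^K(4/h)^{K/4}\leq\bigl(4\mathrm e\,(4/h)^{1/4}\bigr)^KK! .
\]
This is at most $\eta^KK!$ for large $h$.
\end{proof}

\begin{lemma}\label{lem:many}
Let $\varepsilon>0$ and let $n$ be sufficiently large in terms of $\varepsilon$. If $\gamma$ has more than $\varepsilon n$ switches, then a uniformly random permutation fits $\gamma$ with probability at most $6^{-n}$.
\end{lemma}
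\begin{proof}
Take $K$ from Lemma~\ref{lem:separated} for $\eta=6^{-7/\varepsilon}$. At least $\varepsilon n/6$ switches $i$ have the same ordered pair $(\gamma_{i-1},\gamma_i)$. Any two of them, $i<j$, satisfy $\gamma_i\neq\gamma_{j-1}$. Suppose $\pi$ and $\pi'$ fit $\gamma$ and agree strictly between $i$ and $j$, and let $S$ be the set of these common entries. Then $\chi(S,\pi_i)=\gamma_i\neq\gamma_{j-1}=\chi(S,\pi'_j)$, so $\pi_i\neq\pi'_j$.

Divide these switches from left to right into groups of $K$, discarding fewer than $K$. For large $n$, the groups cover at least $\varepsilon n/7$ positions. Condition on all entries outside the groups and on the set of values in each group. The orders within the groups are then independent and uniform. By the previous paragraph, the restrictions of the fitting permutations to any one group form a separated family, after renaming the values. The conditional probability of fitting is thus at most $\eta^{\varepsilon n/7}=6^{-n}$.
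\end{proof}

\thmst*
\begin{proof}[Proof of Theorem~\ref{thm:st} and Corollary~\ref{cor:nn}(c)]
\textbf{Lower bounds.}
We show that a wide circuit for $f_{\ST}$ has at least $2^{n-o(n)}$ sum gates with two or more predecessors. This covers STCs and, by Lemma~\ref{lem:icnn}, ICNNs. Let $n\geq3$. For a permutation $\pi$ of $[n]$, let $z_\pi$ be the path with edges $\{\pi_i,\pi_{i+1}\}$, and take its trace from Lemma~\ref{lem:trace}.

Walk backwards from the output to a gate $v$ whose vector has more than $m/2$ nonzero entries, while those of its predecessors in the trace have at most $m/2$. Then $v$ is a sum gate with predecessors $u_1,\dots,u_q$, where $q\geq2$. Assign $\pi$ to $v$. Label each edge $e$ of the path by the vector $(z_\pi^{u_j}(e))_{j\in[q]}$. The zero label occurs fewer than $m/2$ times. Any other label occurs only within the support of some $z_\pi^{u_j}$, and so at most $m/2$ times.

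For $S\subseteq[n]$, let $E[S]$ be the set of edges inside $S$, and put $g(S)=(f_{u_j}(\one_{E[S]}))_{j\in[q]}$. The function $g$ depends only on $v$. If $S$ is the node set of a subpath, then $z_\pi$ has $|S|-1$ edges in $E[S]$ and thus maximizes $\one_{E[S]}$. By \eqref{eq:tight}, $g(S)$ is then the sum of the labels on this subpath.

Order $\R^q$ lexicographically, and let $\mu$ be a median of the $m$ labels. Since $\mu$ is the value of $g$ on a pair of nodes, it has at most $n^2$ possible values for a given $v$. Color a vector according to whether it is below, equal to, or above $\mu$. Let $\chi(S,k)$ be the color of $g(S\cup\{k\})-g(S)$. This function depends only on $v$ and $\mu$. The colors of the labels form a balanced word, and $\pi$ fits it.

Fix $0<\varepsilon<1/2$, and let $H_2$ be the binary entropy function. There are at most $3^n$ words, and at most $3\cdot2^{(H_2(\varepsilon)+\varepsilon)n}$ of them have at most $\varepsilon n$ switches. By Lemmas~\ref{lem:few} and~\ref{lem:many}, for large $n$ the fraction of permutations assigned to $v$ is at most
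\[
n^2\Bigl(3^n6^{-n}+3n\,2^{(H_2(\varepsilon)+\varepsilon)n}\,4^{2\varepsilon n-\lfloor m/2\rfloor}\Bigr)
\leq13n^3\,2^{-(1-H_2(\varepsilon)-5\varepsilon)n}.
\]
Every permutation is assigned to some gate, and $\varepsilon$ can be arbitrarily small. The bound follows.

\textbf{Upper bounds.}
Each spanning tree has exactly one orientation towards node $n$. It therefore suffices to identify $x_{ij}$ with $x_{ji}$ in the circuit and in the network for $\DST$.
\end{proof}

\section{A 0-1 Polytope for Which Scalar Gates Help}

Let $n\geq2$ and $\tau=1+\dots+n$. Call an $n$-element set $A\subseteq[n]^2$ \emph{centered} if $\sum_{(i,j)\in A}(i,j)=(\tau,\tau)$. Perfect matchings are centered. Two sets that differ by exchanging one element cannot both be centered, as in \cite{GS80}. Let $\mathcal B$ consist of the perfect matchings and all $n$-element sets that are not centered, and define
\[
Q_n=\conv\{\one_A:A\in\mathcal B\}.
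\]
The family $\mathcal B$ satisfies the basis exchange axiom. To see this, let $A,B\in\mathcal B$ and $a\in A\setminus B$. If $|B\setminus A|=1$, the only exchange for $a$ produces $B$. Otherwise there are at least two exchanges, and at most one of them produces a centered set. So $Q_n$ is a matroid base polytope.

\begin{lemma}\label{lem:midpoint}
If $A\subseteq[n]^2$ has exactly one element in each row and $B\subseteq[n]^2$ has exactly one element in each column, then $\frac12(\one_A+\one_B)\in Q_n$.
\end{lemma}
\begin{proof}
Suppose first that $|A\cap B|\geq n-1$. Then $n-1$ elements of $A$ lie in distinct columns. If $A$ is centered, its last element lies in the missing column, so $A$ is a perfect matching. Thus $A\in\mathcal B$, and by symmetry $B\in\mathcal B$.

Otherwise, pick $a\in A\setminus B$ and distinct $b_1,b_2\in B\setminus A$. The pairs
\[
(A,B),\qquad(A-a+b_1,\ B-b_1+a),\qquad(A-a+b_2,\ B-b_2+a)
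\]
have the same midpoint. Their first components differ pairwise by one exchange, so at most one of them is centered. The same holds for the second components. Hence some pair has both components in $\mathcal B$.
\end{proof}

\thmsep*
\begin{proof}
\textbf{Upper bound.}
Let $g(x)$ be the largest weight of an $n$-element set that is not centered. Scan the $n^2$ elements, and store the best weight for every attainable cardinality up to $n$ and every attainable value of $\sum(i,j)$. This computes $g$ by a tropical circuit of size $\mathcal O(n^2\cdot n\cdot n^4)$. We claim that
\[
f_{Q_n}(x)=\max\Bigl\{g(x),\ \frac12\Bigl(\sum_i\max_jx_{ij}+\sum_j\max_ix_{ij}\Bigr)\Bigr\}.
\]
Indeed, the second argument is at most $f_{Q_n}(x)$ by Lemma~\ref{lem:midpoint}, and it is at least the weight of every perfect matching.

\textbf{Lower bound.}
Take a tropical circuit for $f_{Q_n}$ with $s$ plus gates. Each gate produces a finite set of nonnegative integer vectors: an input produces a unit vector or $0$, a $\max$ gate takes the union, and a plus gate takes the Minkowski sum. The set at the output has convex hull $Q_n$. The only integer points of $Q_n$ are its vertices, so this set is $\{\one_A:A\in\mathcal B\}$.

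Give a vector $z$ the degree $\sum_{i,j}z_{ij}\,(i,j)$, and split the circuit into homogeneous parts in the usual way. That is, replace each gate by one copy for each degree in $\{0,\dots,\tau\}^2$ that occurs in its set. A plus gate is simulated by at most $(\tau+1)^4$ plus gates and some $\max$ gates. The copy of the output with degree $(\tau,\tau)$ produces exactly the centered members of $\mathcal B$, which are the perfect matchings. It thus computes $f_{\PERM}$, and Theorem~\ref{thm:perm} gives $(\tau+1)^4s\geq n(2^{n-1}-1)$.
\end{proof}

\begin{thebibliography}{CDGM22}

\bibitem[AXK17]{AXK17}
B.~Amos, L.~Xu, and J.~Z. Kolter.
Input convex neural networks.
In \emph{Proceedings of ICML}, pages 146--155, 2017.

\bibitem[CDGM22]{CDGM22}
A.~Chattopadhyay, R.~Datta, U.~Ghosal, and P.~Mukhopadhyay.
Monotone complexity of spanning tree polynomial re-visited.
In \emph{Proceedings of ITCS}, 2022. arXiv:2109.06941.

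\bibitem[FGK16]{FGK16}
S.~Fomin, D.~Grigoriev, and G.~Koshevoy.
Subtraction-free complexity, cluster transformations, and spanning trees.
\emph{Foundations of Computational Mathematics}, 16(1), 2016.

\bibitem[GS80]{GS80}
R.~L. Graham and N.~J.~A. Sloane.
Lower bounds for constant weight codes.
\emph{IEEE Transactions on Information Theory}, 26(1), 1980.

\bibitem[HBDS23]{HBDS23}
C.~Hertrich, A.~Basu, M.~Di~Summa, and M.~Skutella.
Towards lower bounds on the depth of ReLU neural networks.
\emph{SIAM Journal on Discrete Mathematics}, 37(2), 2023.

\bibitem[HL24]{HL24}
C.~Hertrich and G.~Loho.
Neural networks and (virtual) extended formulations.
arXiv:2411.03006, 2024.

\bibitem[HS26]{HS26}
C.~Hertrich and M.~Stargalla.
Tropical circuits with scalar multiplication gates.
arXiv:2607.11540, 2026. To appear in \emph{Proceedings of SODA 2027}.

\bibitem[JS82]{JS82}
M.~Jerrum and M.~Snir.
Some exact complexity results for straight-line computations over semirings.
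\emph{Journal of the ACM}, 29(3):874--897, 1982.

\bibitem[JS19]{JS19}
S.~Jukna and H.~Seiwert.
Greedy can beat pure dynamic programming.
\emph{Information Processing Letters}, 142, 2019. arXiv:1803.05380.

\bibitem[JS20]{JS20}
S.~Jukna and H.~Seiwert.
Approximation limitations of pure dynamic programming.
\emph{SIAM Journal on Computing}, 49(1), 2020.

\bibitem[Juk23]{Juk23}
S.~Jukna.
\emph{Tropical Circuit Complexity: Limits of Pure Dynamic Programming}.
Springer, 2023.

\bibitem[KKT26]{KKT26}
P.~Kolman, M.~Kore\v{c}ek, and H.~R. Tiwary.
Virtual extended formulations from efficient optimization.
arXiv:2612.21167, 2026.

\bibitem[KN25]{KN25}
K.~Kluk and J.~Nederlof.
Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width.
arXiv:2512.23121, 2025.

\bibitem[RS95]{RS95}
R.~Raz and B.~Spieker.
On the ``log rank''-conjecture in communication complexity.
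\emph{Combinatorica}, 15(4), 1995.

\bibitem[Zha26]{Zha26}
Z.~Zhang.
Settling nondeterministic communication complexity of graph connectivity.
arXiv:2610.32346, 2026.

\end{thebibliography}
\end{document}
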